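\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fb}{\bar F}
\newcommand{\tp}{\widetilde{t}}

\begin{document}

\title{What the Pareto tail plot says about moments:\\
a comparison theorem and its breakdown at level $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klar's Pareto tail function $t(u)$ is the mean of $|X_1-X_2|/(X_1+X_2)$ for two independent losses above $u$. For a Pareto distribution with shape $\alpha$ it is a constant $\tp_\alpha$. We ask what follows if $t$ merely stays on one side of this constant. The losses are assumed to be positive and unbounded with a continuous distribution function; regular variation is not assumed. If $t\ge\tp_\alpha$ at all high thresholds, then $x^\alpha\Pb(X>x)$ has a positive, possibly infinite, limit. If $t\le\tp_\alpha<1/2$ at all high thresholds, it has a finite limit. The level $1/2$, which corresponds to $\alpha\approx0.65$, is sharp: there is a distribution with $t<1/2$ everywhere and no finite moment of positive order. We also give an integral test for a finite mean, and versions for a bounded range of thresholds and for finite datasets.
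\end{abstract}

\noindent{\bfseries Keywords:} Pareto tail function, infinite mean, comparison theorem, monotonicity formula, Tauberian theorem.

\section{Introduction}

Let $X,X_1,X_2$ be positive iid random variables with continuous distribution function $F$, and put $\Fb=1-F$. \citet{Klar} introduced the Pareto tail function
\[
t(u)=\Ex\big[h(X_1,X_2)\,\big|\,\min\{X_1,X_2\}\ge u\big],\qquad h(x,y)=\frac{|x-y|}{x+y},
\]
which is defined whenever $\Fb(u)>0$. Note that $h(x,y)=\phi(|\log x-\log y|)$ with $\phi(z)=\tanh(z/2)$. For a Pareto tail $\Fb(x)=(x_m/x)^\alpha$, the function $t$ has the constant value
\begin{equation}\label{level}
\tp_\alpha=\int_0^\infty e^{-\alpha z}\phi'(z)\,dz=\int_0^1\Big(\frac{1-\xi}{1+\xi}\Big)^{\alpha}d\xi ,
\end{equation}
which decreases from $1$ to $0$ as $\alpha$ runs through $(0,\infty)$. A plot of $t$ can therefore carry a second axis, labelled by $\alpha$. On that axis, the line $\tp_1=2\log2-1\approx0.386$ separates finite from infinite means.

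Klar justifies this axis for Pareto distributions and, in the limit, for a subclass of the regularly varying distributions. Several of his empirical plots, however, do not settle. The plot for nuclear accident costs moves between $0.45$ and $0.63$, and it is taken as evidence of an infinite mean. This suggests the following question. \emph{If $t$ stays on one side of the line $\tp_\alpha$, and nothing else is known, must the tail of $X$ lie on the corresponding side of a multiple of $x^{-\alpha}$?}

For the mean excess function the analogous question is easy, because $\int_x^\infty\Fb$ is an explicit monotone functional of it \citep{HW}. For $t$ there is reason for doubt. The kernel $h$ is bounded, so it hardly distinguishes a large loss from a vastly larger one. If the losses above $u$ form two narrow clusters with probabilities $\pi$ and $1-\pi$, then $t(u)$ is at most about $2\pi(1-\pi)\le1/2$, however far apart the clusters are.

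We show that this example locates the exact limit of the method. A lower bound for $t$ can be read off the $\alpha$-axis at every level. An upper bound can be read off at every level below $1/2$, with no loss in the exponent. In both cases the one-sided bound even forces $x^\alpha\Fb(x)$ to have a limit in $[0,\infty]$. At the level $1/2$, the supremum of the moment orders guaranteed by an upper bound jumps from about $0.65$ to $0$.

We know of no earlier result that derives tail bounds from inequalities for $t$. The kernel $h$, conditioned on a large sum, was studied by \citet{AL} and \citet{IK}. The tail $U$-statistics of \citet{OSZ} are analysed under a domain of attraction condition. The closest analytic precedents concern \emph{linear} convolution inequalities. Our Theorem~\ref{main} has the form of the minimum modulus theorem of \citet{Kj}, which \citet{Es} treated by such inequalities; see \citet{DS} for their relation to regular variation. We borrow two devices from that theory: passing to an integrated kernel, and finishing with a Tauberian theorem. An inequality for $t$ is quadratic in $F$, however, and the upper bound needs a new monotone functional.

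Section~\ref{s2} states the comparison theorems, and Section~\ref{s3} describes what happens at and above $1/2$. Section~\ref{s4} presents the monotone functional, and Section~\ref{s5} turns to the empirical plot. The longer proofs are in the appendices.

\section{A comparison theorem for the Pareto tail function}\label{s2}

Let $\alpha_*\approx0.65$ be the solution of $\tp_{\alpha_*}=1/2$. Thus $\tp_\alpha<1/2$ means $\alpha>\alpha_*$.

\begin{theorem}\label{main}
Let $X$ be positive and unbounded with continuous distribution function, and let $\alpha,u_0>0$.
\begin{enumerate}
\item[a)] If $t\ge\tp_\alpha$ on $[u_0,\infty)$, then $\ell=\lim_{x\to\infty}x^\alpha\Fb(x)$ exists in $(0,\infty]$, and
\[
\ell\ge e^{-3/2}\,u_0^\alpha\Fb(u_0).
\]
\item[b)] If $\alpha>\alpha_*$ and $t\le\tp_\alpha$ on $[u_0,\infty)$, then $\ell=\lim_{x\to\infty}x^\alpha\Fb(x)$ exists in $[0,\infty)$, and
\[
\ell\le4\,u^\alpha\Fb(u)\qquad\text{whenever }\Fb(u)\le\Fb(u_0)/2 .
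\]
\end{enumerate}
\end{theorem}

For instance, suppose that $t\le\tp_\alpha<1/2$ everywhere. Then the tail of $X$ is asymptotically at most four times the Pareto tail with shape $\alpha$ and the same median.

A plot covers only a bounded range of thresholds. The next result assumes nothing about $t$ outside such a range. Put
\[
b_\alpha=-\alpha\frac{d\tp_\alpha}{d\alpha}=\alpha\int_0^\infty ze^{-\alpha z}\phi'(z)\,dz,
\qquad
C_\alpha=\frac{16\cdot27^\alpha}{(1-2\tp_\alpha)^2}\quad(\alpha>\alpha_*).
\]

\begin{theorem}\label{local}
Let $X$ be positive with continuous distribution function. Let $0<u<v$ and $\Fb(v)>0$.
\begin{enumerate}
\item[a)] For every $\alpha>0$,
\[
\log\frac{v^\alpha\Fb(v)}{u^\alpha\Fb(u)}\ge\frac1{b_\alpha}\left(\int_u^v\big(t(x)-\tp_\alpha\big)\frac{dF(x)}{\Fb(x)}-2\right).
\]
\item[b)] If $\alpha>\alpha_*$, $\Fb(u)\le\Fb(u_0)/2$, and $t\le\tp_\alpha$ on $[u_0,v]$, then
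\[
v^\alpha\Fb(v)\le C_\alpha\,u^\alpha\Fb(u).
\]
\end{enumerate}
\end{theorem}

The horizontal line can also be replaced by a monotone curve. In this sense, the $\alpha$-axis shows a local tail index.

\begin{theorem}\label{curve}
Let $X$ be as in Theorem~\ref{main}. Let $a:[1,\infty)\to(0,\infty)$ be continuous and monotone with limit $\alpha\in(0,\infty)$, and put $L(x)=\int_1^xa(u)\,du/u$.
\begin{enumerate}
\item[a)] If $t(u)\ge\tp_{a(u)}$ for all large $u$, then $\liminf_{x\to\infty}e^{L(x)}\Fb(x)>0$.
\item[b)] If $\alpha>\alpha_*$ and $t(u)\le\tp_{a(u)}$ for all large $u$, then $\limsup_{x\to\infty}e^{L(x)}\Fb(x)<\infty$.
\end{enumerate}
\end{theorem}

Parts a) of the three theorems are proved in Appendix~\ref{appB}, and parts b) in Appendix~\ref{appC}. Theorem~\ref{curve} is an integral test: the mean is infinite in case a) if $\int^\infty e^{-L(x)}dx$ diverges, and finite in case b) if it converges. Since $b_1=\pi^2/6-2\log2$, the boundary between the two cases lies as follows.

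\begin{corollary}
Let $X$ be as in Theorem~\ref{main}, and put
\[
\tau_\kappa(u)=2\log2-1-\kappa\,\frac{\pi^2/6-2\log2}{\log u}.
\]
If $t(u)\ge\tau_1(u)$ for all large $u$, then $\Ex X=\infty$. If $t(u)\le\tau_\kappa(u)$ for some $\kappa>1$ and all large $u$, then $\Ex X<\infty$.
\end{corollary}

Indeed, for large $u$ the equation $\tp_{a(u)}=\tau_\kappa(u)$ defines a monotone function $a(u)=1+\kappa/\log u+O(\log^{-2}u)$. Hence $e^{-L(x)}$ is of exact order $x^{-1}(\log x)^{-\kappa}$.

\section{The breakdown at level $1/2$}\label{s3}

The condition $\alpha>\alpha_*$ cannot be weakened. At the critical level the Pareto bound survives only along a sequence, and above it no bound survives.

\begin{theorem}\label{half}
Let $f:[1,\infty)\to(0,\infty)$ tend to $0$, however slowly.
\begin{enumerate}
\item[a)] If $X$ is as in Theorem~\ref{main} and $t(u)\le1/2$ for all large $u$, then $\liminf_{x\to\infty}x^{\alpha_*}\Fb(x)<\infty$.
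\item[b)] There is a distribution with a positive density on $[1,\infty)$ such that $t<1/2$ everywhere and $\Fb(x)\ge f(x)$ for arbitrarily large $x$.
\item[c)] For each $c>1/2$, there is a distribution with a positive density on $[1,\infty)$ such that $t\le c$ everywhere and $\Fb(x)\ge f(x)$ for all large $x$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{appD} for the proof. With $f(x)=1/\log(ex)$, the distribution in b) has no finite moment of positive order. We can now say exactly which heights of the plot decide the existence of a moment.

\begin{corollary}\label{moments}
Let $X$ range over the random variables of Theorem~\ref{main}. For every $\alpha>0$,
\begin{align*}
\sup\Big\{\liminf_{u\to\infty}t(u):\ \Ex X^\alpha<\infty\Big\}&=\tp_\alpha,\\
\min\Big\{\limsup_{u\to\infty}t(u):\ \Ex X^\alpha=\infty\Big\}&=\min\{\tp_\alpha,\,1/2\}.
\end{align*}
\end{corollary}

The first formula follows from Theorem~\ref{main}\,a) and the Pareto distributions with shape above $\alpha$. For the second, suppose that $\limsup t<\min\{\tp_\alpha,1/2\}$. Then Theorem~\ref{main}\,b) applies with some exponent above $\max\{\alpha,\alpha_*\}$, so $\Ex X^\alpha<\infty$. The minimum is attained by a Pareto distribution or by the distribution in Theorem~\ref{half}\,b).

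\begin{remark}\label{kernels}
The upper bound needs the continuity of $F$, and it depends on the particular kernel.

a) Let $Y$ be geometric with $\Pb(Y\ge k)=\varrho^k$, where $\varrho=e^{-\eta}$, and let $X=e^{\eta Y/\alpha}$. Then $\Ex X^\alpha=\infty$, although $t\le2\varrho$ is arbitrarily small for large $\eta$.

b) Replace $\phi$ by $\psi(z)=(1-\varepsilon)\phi(z)+\varepsilon\phi(\lambda z)$. This function is increasing, concave, and uniformly within $\varepsilon$ of $\phi$. Let $c$ be its Pareto level for shape $\alpha$. Spread each atom of the variable $X$ in a) over a cluster of the same small logarithmic width. Suppose that a threshold leaves conditional probability $\pi$ above the lowest remaining cluster. As the width tends to $0$, the tail function tends uniformly to
\[
2\pi(1-\pi)\mu+\pi^2\frac{2\varrho\mu}{1+\varrho},\qquad\mu=(1-\varrho)\sum_{k\ge1}\varrho^{k-1}\psi(k\eta/\alpha).
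\]
The maximum over $\pi$ is $(1+\varrho)\mu/2$. By the Euler--Maclaurin formula, this equals
\[
\sinh\eta\,\sum_{k\ge1}e^{-k\eta}\psi(k\eta/\alpha)=c+\frac{\eta^2}{12}\Big(2c-\frac{\psi'(0)}{\alpha}\Big)+o(\eta^2),\qquad\eta\to0 .
\]
For large $\lambda$ and then small $\eta$, we obtain a continuous distribution with $\sup t<c$ and $\Ex X^\alpha=\infty$. So the analogue of Theorem~\ref{main}\,b) fails for $\psi$.
\end{remark}

\section{A monotone functional}\label{s4}

The lower bounds rest on the concavity of $\phi$. This section provides the tool for the upper bounds. Fix $\alpha\ge\alpha_*$ and write $c=\tp_\alpha\le1/2$. Here the positive variable $X$ may have atoms, because the results will also be applied to $\min\{X,v\}$.

For a threshold $u$ with $\Fb(u)>0$, put $W=(X-u)/(X+u)$ and
\begin{gather*}
p=\Fb(u),\qquad H=\Ex[W;X>u],\qquad\Lambda=\tfrac12\Ex[1-W^2;X>u],\\
G=\Ex[h(X_1,X_2);\min\{X_1,X_2\}>u],\qquad m=H/p\in(0,1).
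\end{gather*}
All of these are functions of $u$. Since $W\ge1/2$ when $X\ge3u$,
\begin{equation}\label{Hlow}
H\ge\tfrac12\Pb(X\ge3u).
\end{equation}
Let $q(r)=\inf\{x:\Fb(x)\le r\}$, and put
\[
\Gamma(r)=\int_0^r\!\!\int_0^rh\big(q(r_1),q(r_2)\big)\,dr_1\,dr_2,\qquad0\le r\le1 .
\]
Then $\Gamma(p)=G$, and $G=p^2t(u)$ if $F$ is continuous. Finally, define
\[
D=2cH(p-H),\quad N=cG+(1-2c)H^2,\quad I=D-N=2cpH-H^2-cG .
\]
An upper bound for $t$ enters the argument only through the following lemma.

\begin{lemma}\label{tangent}
If $2p\le1$ and $\Gamma(r)\le cr^2$ for $\Fb(3u)\le r\le2p$, then $H\le2cp$ and $I\ge0$.
\end{lemma}

\begin{proof}
We have $\Gamma(r)=2\int_0^rH(q(r'))\,dr'$. The function $H$ is nonincreasing, and $q(r')>u$ exactly when $r'<p$. Hence $\Gamma(r)\ge G+2H(r-p)$ for all $r$. The choice $r=2p$ gives $H\le2cp$. Together with \eqref{Hlow}, this shows that $H/c\in[\Fb(3u),2p]$. The choice $r=H/c$ now gives $I\ge0$.
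\end{proof}

Write $\nu(\xi)=((1-\xi)/(1+\xi))^\alpha$, so that $\int_0^1\nu=c$ by \eqref{level}. Put
\[
\Pi(w)=2\int_0^1\frac{w}{1+\xi w}\,\nu(\xi)\,d\xi,\qquad R=\Ex[\Pi(W);X>u].
\]
Where $N>0$, we define
\begin{equation}\label{defV}
V=R\,\Big(\frac ND\Big)^{\theta},\qquad\theta=\frac{D}{2R\Lambda}.
\end{equation}

\begin{proposition}\label{mono}
Suppose that $F$ is continuous on $[u,v]$, and that $p>0$, $N>0$ and $I\ge0$ there. Then
\[
\log\frac{u^\alpha V(u)}{v^\alpha V(v)}\ge(1-2c)\int_u^v\frac{I(x)}{p(x)^2}\,\frac{dx}x\ge0 .
\]
\end{proposition}

The proof is in Appendix~\ref{appA}. The function $R$ comes from the linear theory: $u^\alpha R(u)$ decreases where $m\le c$. But $t\le c$ gives only $m\le2c$. The second factor in \eqref{defV} compensates for the thresholds with $m>c$.

We record some bounds for later use. Since $cw\le\Pi(w)\le2cw$, we have $cH\le R\le2cH$. Also $\Lambda\ge(p-H)/2$, so $\theta\le2$. Moreover $D\le Hp$. Hence, wherever $I\ge0$ and $N>0$,
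\begin{equation}\label{bounds}
(1-2c)\,m\le\frac ND\le1,\qquad cH\Big(\frac ND\Big)^2\le V\le R\le2cH\le p .
\end{equation}

\section{Consequences for the empirical plot}\label{s5}

Let $x_1\ge\dots\ge x_n>0$ be a dataset. Klar's estimator based on the $k$ largest values is
\[
\hat t_k=\binom k2^{-1}\sum_{1\le i<i'\le k}h(x_i,x_{i'}).
\]
Theorem~\ref{local} yields a deterministic statement, proved in Appendix~\ref{appE}. It requires no sampling model, and ties are allowed.

\begin{corollary}\label{data}
Let $2\le j<l\le n$ and $\alpha>0$.
\begin{enumerate}
\item[a)] If $\hat t_k\ge\tp_\alpha$ for $j\le k\le l$, then $(x_j/x_l)^\alpha\ge e^{-3/b_\alpha}\,l/j$.
\item[b)] If $\alpha>\alpha_*$, $2l\le n$, and $\hat t_k\le\tp_\alpha$ for $j\le k\le2l$, then $(x_j/x_l)^\alpha\le C_\alpha\,l/j$.
\end{enumerate}
\end{corollary}

Conclusions about moments always require extrapolation beyond the data. Below the level $1/2$, it suffices to extrapolate a band for $t$ instead of a limit. For the Danish fire losses, \citet{Klar} reports values between $0.25$ and $0.35$, corresponding to shapes of about $1.8$ and $1.1$. If the true function stays in this band, Corollary~\ref{moments} shows that the mean is finite and the variance infinite, however $t$ oscillates.

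The band $[0.45,0.63]$ for the nuclear accident costs corresponds to shapes of about $0.78$ and $0.40$, and its two ends have different status. If the lower bound persists, the mean is infinite. The upper bound exceeds $1/2$. Even if it persists, it does not guarantee any finite moment of positive order.

\section{Concluding remarks}

For continuous distributions, the $\alpha$-axis of the Pareto tail plot has a meaning that does not depend on regular variation. It converts lower bounds for $t$ into lower bounds for the tail at all levels, and upper bounds into upper bounds exactly at the levels below $1/2$. The lines for the mean and the variance both lie in this range.

The exponents and the level $1/2$ are sharp. The multiplicative constants have not been optimized, and those in Theorem~\ref{local} and Corollary~\ref{data} are too crude for numerical use. Finding the best constants remains open. So does a description of the kernels for which the upper comparison holds; see Remark~\ref{kernels}.

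\appendix

\section{Proof of Proposition \ref{mono}}\label{appA}

We move in the direction of decreasing thresholds and put $y=-\log u$. Then $dy$ and $dp$ are nonnegative measures.

\emph{Step 1: differentials.} The derivative of $W$ with respect to $y$ is $(1-W^2)/2$. For $f\in C^1[0,1]$, Fubini's theorem therefore gives
\begin{equation}\label{df}
d\,\Ex[f(W);X>u]=f(0)\,dp+\tfrac12\Ex[(1-W^2)f'(W);X>u]\,dy .
\end{equation}
We have $(1-\xi^2)\nu'(\xi)=-2\alpha\nu(\xi)$. Integration by parts yields
\[
\alpha\Pi(w)=-\int_0^1\frac{w(1-\xi^2)}{1+\xi w}\,\nu'(\xi)\,d\xi
=w+\int_0^1\Big(\frac{1-w^2}{(1+\xi w)^2}-1\Big)\nu(\xi)\,d\xi ,
\]
that is,
\begin{equation}\label{ode}
\tfrac12(1-w^2)\Pi'(w)=\alpha\Pi(w)+c-w .
\end{equation}
Let $\Ex_u$ denote expectation given $X>u$, and put $m_k=\Ex_uW^k$. Then
\begin{align*}
dH&=\Lambda\,dy, & d\Lambda&=\tfrac12\,dp-\tfrac12p\,(m-m_3)\,dy,\\
dG&=2H\,dp, & dR&=(\alpha R+cp-H)\,dy .
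\end{align*}
The functions $p,H,\Lambda,G,R$ are continuous and of bounded variation. For a smooth function $\Phi$ of them, the chain rule gives $d\Phi=\dot\Phi\,dy+\Phi^\circ dp$, where both coefficients are computed from the four formulas above. In particular,
\begin{equation}\label{coef}
\dot I=2(cp-H)\Lambda,\quad I^\circ=0,\quad\dot N=2(1-2c)H\Lambda,\quad D^\circ=2cH .
\end{equation}

\emph{Step 2: $\dot\theta\le0$.} Fix $\xi\in[0,1]$. On $[0,1]$, the function $w/(1+\xi w)$ is concave and $(1-w)/(1+\xi w)$ is convex. Hence
\[
\Ex_u\frac{W}{1+\xi W}\le\frac m{1+\xi m},\qquad
\Ex_u\frac{1-W^2}{(1+\xi W)^2}\ge\Ex_u\frac{1-W}{1+\xi W}\ge\frac{1-m}{1+\xi m}.
\]
Integrating against $\nu$ and using \eqref{df}, we get $\dot R/R\ge(1-m)/(2m)$. Put $\sigma^2=m_2-m^2$. Since $1/\theta=R\Lambda/(cH(p-H))$,
\begin{align*}
-\frac{\dot\theta}\theta
&\ge\frac{1-m}{2m}-\frac{m-m_3}{1-m_2}-\frac{1-m_2}{2m}+\frac{1-m_2}{2(1-m)}\\
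&=\frac{\sigma^2}2\Big(\frac1m-\frac1{1-m}\Big)+\frac{m_3-mm_2}{1-m_2}.
\end{align*}
Now $m_3-mm_2=\Ex_u[(W-m)^2(W+m)]\ge m\sigma^2$ and $1-m_2\le1-m^2$. Thus
\[
-\frac{\dot\theta}\theta\ge\frac{\sigma^2}2\Big(\frac1m-\frac1{1-m}+\frac{2m}{1-m^2}\Big)=\frac{\sigma^2}{2m(1+m)}\ge0 .
\]

\emph{Step 3: the coefficient of $dy$.} Write $\log V=\log R-\beta$ with $\beta=\theta\log(D/N)$. Since $I\ge0$, we have $\log(D/N)\ge0$. By Step 2, \eqref{coef} and $D=I+N$,
\[
\dot\beta\le\theta\Big(\frac{\dot I}D-\frac{\dot NI}{DN}\Big)=\frac{cp-H}R-\frac{(1-2c)HI}{RN}.
\]
Also $\dot R/R=\alpha+(cp-H)/R$. Since $R\le H$ and $N\le p^2$, it follows that
\begin{equation}\label{dy}
\dot V/V\ge\alpha+(1-2c)\,I/p^2 .
\end{equation}

\emph{Step 4: the coefficient of $dp$.} We have
\[
\beta=\frac1{2R\Lambda}\cdot D\log\frac D{D-I},
\]
where $R^\circ=I^\circ=0$ and $\Lambda^\circ,D^\circ>0$. The second factor is nonnegative, and its partial derivative in $D$ is $\log(D/N)+1-D/N\le0$. Hence $\beta^\circ\le0$, and
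\begin{equation}\label{dp}
V^\circ\ge0 .
\end{equation}
Inequalities \eqref{dy} and \eqref{dp} hold at every point where $I\ge0$ and $N>0$. Integrating them proves the proposition. \qed

\section{Proofs of the lower bounds}\label{appB}

Let $A$ and $B$ be independent exponential variables with rates $2$ and $1$. They are distributed as the minimum and the range of two independent standard exponential variables. Put
\[
\chi_\alpha(r)=\frac{\phi'(r/\alpha)}{\alpha b_\alpha}.
\]
Then $\Ex\phi(B/\alpha)=\tp_\alpha$ and $\Ex[B\chi_\alpha(B)]=1$.

Given $u<v$, let $s_1=-\log\Fb(u)$ and $s_2=-\log\Fb(v)$. For $s>s_1$, put
\[
x(s)=\min\{q(e^{-s}),v\}\in[u,v],\qquad\Delta_s=\log\frac{x(s+A+B)}{x(s+A)} .
\]
Let $s_1<s<s_2$. Without the truncation at $v$, we would have $t(x(s))=\Ex\phi(\Delta_s)$. The truncation matters only if $s+A+B\ge s_2$, which has probability at most $2e^{s-s_2}$. Bounding the concave function $\phi$ by its tangent at $B/\alpha$, we obtain, for every $\alpha>0$,
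\begin{equation}\label{basic}
t(x(s))-\tp_\alpha-2e^{s-s_2}\le b_\alpha\,\Ex\big[\chi_\alpha(B)(\alpha\Delta_s-B)\big].
\end{equation}
This also holds with $v=s_2=\infty$.

\begin{proof}[Proof of Theorem \ref{local}\,a)]
We have
\[
\int_{s_1}^{s_2}\Delta_s\,ds=\int_A^{A+B}\log\frac{x(s_2+r)}{x(s_1+r)}\,dr\le B\log\frac vu .
\]
So the integral of the right side of \eqref{basic} over $(s_1,s_2)$ is at most $b_\alpha(\alpha\log(v/u)-s_2+s_1)$. The integral of the left side is at least $\int_u^v(t-\tp_\alpha)\,dF/\Fb-2$.
\end{proof}

We use Pitt's form of Wiener's Tauberian theorem \citep[Theorem 221]{Ha} in the following version. Let $f$ be bounded and measurable on a right half-line. Suppose it is slowly decreasing, that is, $\liminf(f(s')-f(s))\ge0$ as $s\to\infty$ and $s'-s\downarrow0$. Let $Y\ge0$ have a density and a characteristic function without real zeros. If $\Ex f(s+Y)$ converges as $s\to\infty$, then $f(s)$ converges to the same limit.

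Let $S$ be independent of $A$, with density
\[
f_S(r)=\int_r^\infty e^{-\tau}\chi_\alpha(\tau)\,d\tau=\frac1{b_\alpha}\int_{r/\alpha}^\infty e^{-\alpha z}\phi'(z)\,dz,\qquad r>0 .
\]
Since $f_S$ is strictly decreasing, $\Ex\sin(\zeta S)>0$ for $\zeta>0$. So the characteristic functions of $S$ and $A+S$ have no real zeros. Moreover, $e^rf_S(r)=\Ex\chi_\alpha(r+B)$ is decreasing. Thus $S$ is smaller than $B$ in the likelihood ratio order, and $\Ex S\le1$.

\begin{proof}[Proof of Theorem \ref{main}\,a)]
Put $g(x)=x^\alpha\Fb(x)$. By Theorem~\ref{local}\,a), $g(v)\ge e^{-2/b_\alpha}g(u)$ for $v>u\ge u_0$. Hence either $g\to\infty$, and we are done, or $\log g$ is bounded on $[u_0,\infty)$.

In the second case take $u=u_0$ and $v=\infty$ above, and let
\[
\omega(s)=\alpha\log x(s)-s=\log g(x(s)).
\]
This function is bounded. It is slowly decreasing, because $\omega(s)+s$ is nondecreasing. For $s\ge s_1$ put
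\[
\Omega(s)=\Ex\Big[\chi_\alpha(B)\int_0^B\omega(s+A+r)\,dr\Big]=\Ex\,\omega(s+A+S).
\]
Since $\alpha\Delta_s-B=\omega(s+A+B)-\omega(s+A)$, the function $\Omega$ is a primitive of the expectation in \eqref{basic}. So it is nondecreasing, and being bounded, it converges. By the Tauberian theorem, $\omega$ has the same limit, say $\log\ell$.

If $s=-\log\Fb(x)>s_1$, then $\omega(s-)\le\log g(x)\le\omega(s+)$. Hence $g\to\ell$. Finally, $\omega(s_1+r)\ge\log g(u_0)-r$ for $r>0$, so $\log\ell\ge\Omega(s_1)\ge\log g(u_0)-3/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{curve}\,a)]
Now put $g=e^L\Fb$. Let $u_1$ be large, and let $\varepsilon$ be the total variation of $a$ on $[u_1,\infty)$. Fix $v_1>u_1$, and choose $u\le v$ in $[u_1,v_1]$ to maximize $M=\log(g(u)/g(v))$. The letter $K$ denotes constants independent of $u_1$ and $v_1$. It suffices to show that
\begin{equation}\label{absorb}
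M\le K+K\varepsilon(1+M).
\end{equation}
Indeed, if $u_1$ is fixed with $K\varepsilon\le1/2$, then $M$ is bounded uniformly in $v_1$.

We may assume $M>0$, so that $s_1<s_2$. By maximality, $g(v)\le g\le g(u)$ on $[u,v]$. For $s>s_1$ put
\[
\alpha(s)=a(x(s)),\quad\omega(s)=L(x(s))-s,\quad\delta_s=\omega(s+A+B)-\omega(s+A).
\]
Then $\omega(s)=\log g(x(s))$ for $s\le s_2$, and $\omega(s)=\log g(v)-(s-s_2)$ for $s>s_2$. Hence $\delta_s\le M$. The increment of $L$ from $x(s+A)$ to $x(s+A+B)$ is $B+\delta_s$, so $\Delta_s\le K(M+B)$. As $a$ is monotone,
\[
\alpha(s)\Delta_s-B\le\delta_s+K(M+B)\,|\alpha(s+A+B)-\alpha(s)| .
\]
Apply \eqref{basic} with exponent $\alpha(s)$, divide by $b_{\alpha(s)}$, and integrate. The functions $\chi_{\alpha(s)}$ are uniformly bounded, and $\int|\alpha(s+A+B)-\alpha(s)|\,ds\le\varepsilon(A+B)$. We obtain
\begin{equation}\label{step}
-K\le\Ex\int_{s_1}^{s_2}\chi_{\alpha(s)}(B)\,\delta_s\,ds+K\varepsilon(1+M).
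\end{equation}
For $s_1\le s\le s_2$ let
\[
Z(s)=\int_{s_1}^s\delta_\tau\,d\tau=\int_A^{A+B}\big(\omega(s+r)-\omega(s_1+r)\big)\,dr .
\]
Then $|Z(s)|\le B(M+A+B)$. Also $Z(s_2)\le-BM$, since $\omega(s_1+r)\ge\log g(u)-r$. The derivative $\partial_\alpha\chi_\alpha(r)$ is bounded for $r\ge0$ and $\alpha$ in a compact subset of $(0,\infty)$. Integration by parts thus gives
\[
\int_{s_1}^{s_2}\chi_{\alpha(s)}(B)\,dZ(s)\le-MB\chi_{\alpha(s_2-)}(B)+K\varepsilon B(M+A+B).
\]
The right side has expectation at most $-M+K\varepsilon(1+M)$. With \eqref{step}, this proves \eqref{absorb}.
\end{proof}

\section{Proofs of the upper bounds}\label{appC}

In the first two proofs, $c=\tp_\alpha<1/2$ and $g(x)=x^\alpha\Fb(x)$.

\begin{proof}[Proof of Theorem \ref{local}\,b)]
Form the functions of Section~\ref{s4} for $\min\{X,v\}$. Truncation does not increase $h$, and it makes $\Gamma(r)=0$ for $r\le\Fb(v)$. By continuity, each $r\in[\Fb(v),\Fb(u_0)]$ is a value of $\Fb$ on $[u_0,v]$. Hence $\Gamma(r)\le cr^2$ for all $r\le\Fb(u_0)$. By Lemma~\ref{tangent} and Proposition~\ref{mono}, $x^\alpha V(x)$ is nonincreasing on $[u,v)$.

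Let $x_0$ maximize $g$ on $[u,v]$. If $x_0\le3u$, then $g(x_0)\le3^\alpha g(u)$. Otherwise put $x=x_0/3$. By \eqref{Hlow} and maximality, $H(x)\ge\Fb(x_0)/2$ and $m(x)\ge3^{-\alpha}/2$. Now \eqref{bounds} gives
\[
g(u)\ge u^\alpha V(u)\ge x^\alpha V(x)\ge c(1-2c)^2x^\alpha H(x)m(x)^2\ge\frac{c(1-2c)^2}{8\cdot27^\alpha}\,g(x_0).
\]
Since $V(u)\le2cp(u)$, the left end of this chain may be replaced by $2c\,g(u)$. Thus $g(v)\le g(x_0)\le C_\alpha g(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,b)]
Fix $u$ with $\Fb(u)\le\Fb(u_0)/2$. By Theorem~\ref{local}\,b), $g(v)\le C_\alpha g(x)$ for $v>x\ge u$. So either $g\to0$, and we are done, or $\log g$ is bounded on $[u,\infty)$. Assume the latter, and form the functions of Section~\ref{s4} for $X$ itself. Lemma~\ref{tangent} and Proposition~\ref{mono} apply on $[u,\infty)$.

By \eqref{Hlow}, $m$ is bounded away from $0$. By \eqref{bounds}, the nonincreasing function $x^\alpha V(x)$ therefore has a positive limit. Proposition~\ref{mono} then shows that
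\[
\int_u^\infty x^{2\alpha}I(x)\,\frac{dx}x<\infty .
\]
By \eqref{coef}, the nonnegative function $x^{2\alpha}I(x)$ has a bounded derivative with respect to $\log x$. Hence it tends to $0$. Since $N\ge(1-2c)m^2p^2$, we get $D/N=1+I/N\to1$, and so $V/R\to1$.

Next, $R(x)=\int_0^\infty\rho(z)\Fb(xe^z)\,dz$ with $\rho=(\Pi\circ\phi)'$. Since $\phi'=(1-\phi^2)/2$, equation \eqref{ode} gives $\rho(0)=c$ and $\rho'=\alpha\rho-\phi'$. By \eqref{level}, it follows that $e^{-\alpha z}\rho(z)=b_\alpha f_S(\alpha z)$. Thus
\begin{equation}\label{conv}
x^\alpha R(x)=\frac{b_\alpha}\alpha\,\Ex\,g\big(xe^{S/\alpha}\big).
\end{equation}
The left side converges. The function $-g(e^s)$ is bounded, and it is slowly decreasing because $\Fb$ is nonincreasing. By the Tauberian theorem, $g$ converges to
\[
\ell=\frac\alpha{b_\alpha}\lim_{x\to\infty}x^\alpha V(x).
\]
For a Pareto distribution with shape $\alpha$ we have $H=cp$, so \eqref{conv} and $R\ge cH$ show that $b_\alpha/\alpha\ge c^2$. For the given $X$, Lemma~\ref{tangent} yields $V(u)\le2cH(u)\le4c^2p(u)$. Hence $\ell\le4g(u)$.
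\end{proof}

\begin{proof}[Proof of Theorem \ref{curve}\,b)]
Apply Theorem~\ref{local}\,b) with an exponent in $(\alpha_*,\alpha)$. It provides $\lambda\ge3$ such that $\Fb(x/\lambda)\ge2\Fb(x)$ for all large $x$. Put $a^*(x)=\min\{a(x/\lambda),a(\lambda x)\}$. This is a dilate of $a$, so $\int^xa^*(u)\,du/u-L(x)$ is bounded.

For large $x$ we have $t\le\tp_{a^*(x)}$ on $[x/\lambda,\lambda x]$. Evaluate the functions of Section~\ref{s4} at $x$ with the exponent $a^*(x)$. Lemma~\ref{tangent} gives $I(x)\ge0$. The exponents lie in a compact subset of $(\alpha_*,\infty)$. On such a set, the derivatives of $\log R$, $\log D$ and $\log N$ with respect to the exponent are bounded uniformly in $x$, directly from their definitions. By \eqref{bounds} and $\theta\le2$, the corresponding derivative of $\log V$ is at most $K(1+\log(1/m))$ in absolute value. The chain rule, \eqref{dy} and \eqref{dp} now give
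\begin{equation}\label{var}
d\log V\ge a^*\,dy-K\big(1+\log(1/m)\big)\,|da^*| .
\end{equation}

Put $g=e^L\Fb$. Let $u_1$ be large, and let $\varepsilon$ be the total variation of $a^*$ on $[u_1,\infty)$. Fix $v_1>u_1$, and choose $u\le v$ in $[u_1,v_1]$ to maximize $M=\log(g(v)/g(u))$. As before, it suffices to prove \eqref{absorb}. This is clear if $v\le3u$.

Otherwise, maximality gives $g(u)\le g\le g(v)$ on $[u,v]$. By \eqref{Hlow}, $m(x)\ge e^{-K}g(3x)/g(x)$. Hence $m\ge e^{-K-M}$ on $[u,v/3]$, and $m(v/3)\ge e^{-K}$. By \eqref{bounds}, $V(v/3)\ge e^{-K}\Fb(v)$ and $V(u)\le\Fb(u)$. Integrating \eqref{var} from $v/3$ down to $u$ gives
\[
\log\Fb(u)-\log\Fb(v)\ge L(v)-L(u)-K-K\varepsilon(1+M),
\]
which is \eqref{absorb}.
\end{proof}

\section{Proof of Theorem \ref{half}}\label{appD}

For a), take $\alpha=\alpha_*$ and $c=1/2$. Then $N=tp^2/2>0$ and $D=H(p-H)\le p^2/4$, so $N/D\ge2t$. At large thresholds Lemma~\ref{tangent} gives $I\ge0$, and hence $H\ge tp/2$. By \eqref{bounds}, $V\ge t^3p$. Proposition~\ref{mono} shows that $t(x)^3x^{\alpha_*}\Fb(x)$ is bounded. This proves the claim if $\limsup t>0$. If $t\to0$, it follows from Theorem~\ref{main}\,b).

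Parts b) and c) use one construction. Let $x_0=1$ and $x_{k+1}\ge2x_k$. Let $\delta_k,\varepsilon_k\in(0,1/2]$, with $\varepsilon_k$ nonincreasing. Put $p_0=1$, $p_{k+1}=\delta_kp_k$ and $J_k=[x_k,(1+\varepsilon_k)x_k]$. Spread the mass $p_k-(1+\varepsilon_k)p_{k+1}$ uniformly over $J_k$, and the mass $\varepsilon_kp_{k+1}$ uniformly over the interval between $J_k$ and $J_{k+1}$. The resulting distribution has a positive density on $[1,\infty)$, and $\Fb(x_k)=p_k$.

Let $x_k\le u<x_{k+1}$, and condition on $X_1,X_2\ge u$. Each variable falls outside $J_k\cup J_{k+1}$ with probability at most $\varepsilon_k+2\delta_{k+1}$. If both fall into the same one of these two intervals, then $h\le\varepsilon_k$. They fall into different ones with probability at most $1/2$, and then $h\le1-x_k/(2x_{k+1})$. Therefore
\begin{equation}\label{ex}
t(u)\le\frac12-\frac{x_k}{4x_{k+1}}+3\varepsilon_k+4\delta_{k+1}.
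\end{equation}

For b), start with $\delta_0=1/2$. Given $x_k$ and $p_{k+1}$, choose $x_{k+1}\ge2x_k$ with $f(x_{k+1})\le p_{k+1}$. Then put
\[
\delta_{k+1}=\frac{x_k}{30x_{k+1}},\qquad\varepsilon_k=\min\{\delta_1,\dots,\delta_{k+1}\}.
\]
By \eqref{ex}, $t<1/2$ everywhere. Also $\Fb(x_k)\ge f(x_k)$ for $k\ge1$.

For c), take $\delta_k=\varepsilon_k=\min\{1/2,(c-1/2)/7\}$ for all $k$, so that $t\le c$ by \eqref{ex}. For $k\ge1$, choose $x_k\ge2x_{k-1}$ so large that $f\le p_{k+1}$ on $[x_k,\infty)$. Then $\Fb\ge p_{k+1}\ge f$ on $[x_k,x_{k+1})$. \qed

\section{Proof of Corollary \ref{data}}\label{appE}

Let $\Gamma_n$ be the function $\Gamma$ of the empirical distribution. Since $h(x,x)=0$, the function $s\mapsto n^2\Gamma_n(s/n)$ is the linear interpolation of the values $k(k-1)\hat t_k$. For $s\ge2$, the linear interpolation of $k(k-1)$ lies between $s(s-1)$ and $s^2$.

Multiply a draw from the empirical distribution by an independent variable that is uniform on $[1,e^\varepsilon]$. The product has a continuous distribution function $F_\varepsilon$ and a tail function $t_\varepsilon$. Its quantiles exceed the empirical ones by factors in $[1,e^\varepsilon]$, so $\Gamma(r)/r^2$ changes by at most $\varepsilon$. For each $k$ there is a point $u_k\in[x_k,e^\varepsilon x_k]$ with $\Fb_\varepsilon(u_k)=k/n$.

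In case a), let $u\in[u_l,u_j]$ and $\Fb_\varepsilon(u)=s/n$. Then $t_\varepsilon(u)\ge\tp_\alpha-1/s-\varepsilon$. So the integral in Theorem~\ref{local}\,a) over $[u_l,u_j]$ is at least $-1-\varepsilon\log(l/j)$.

In case b), $t_\varepsilon\le\tp_\alpha+\varepsilon$ on $[u_{2l},u_j]$. For small $\varepsilon$, apply Theorem~\ref{local}\,b) to the thresholds $u_{2l}<u_l<u_j$, with the exponent whose Pareto level is $\tp_\alpha+\varepsilon$.

In both cases the claim follows as $\varepsilon\to0$. \qed

\end{document}
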